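# The Price of the Two Explorations in Online Collaborative Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collaborative filtering recommends almost optimally after a short learning period, but with noisy ratings it has not been known how short that period can be. We determine it in the latent source model of Bresler, Chen and Shah, which has $n$ users, $m$ items, $k$ user types, noise margin $\Delta$ and incoherence $\gamma$. Their learning time is nearly $\log(km)/(\Delta^4(1-\gamma)^2)$. For polynomially related sizes with $n\ge km$, we show that as the tolerance in their guarantee tends to zero, the best possible learning time is asymptotic to
$$\frac{1+\sqrt\gamma}{2}\cdot\frac{\log k}{h(\frac12-\Delta\sqrt\gamma)-h(\frac12-\Delta)},$$
where $h$ is the binary entropy. With no tolerance a second cost appears, an explicit constant times $(km/n)\log(n/k)$. These are the prices of exploring users and of exploring items, and each is the exact minimax regret when it dominates. When they are comparable, we show for an explicit range of $(\Delta,\gamma)$ that the minimax regret is their maximum rather than their sum.

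## 1 Introduction

A recommendation system must make some bad recommendations before it can make good ones. It does not know which users are alike, and it does not know what any group of similar users likes. Since an item is consumed only once, no user can be asked the same question twice.

Bresler, Chen and Shah [1] modeled this situation and analyzed an algorithm with one kind of exploration for each unknown. Joint exploration shows the same items to everyone, in order to compare users. Random exploration spreads ratings over the catalog, in order to classify items. Their bound leaves three questions open. Is the factor $\Delta^{-4}(1-\gamma)^{-2}$ necessary? Are both halves of $\log(km)$ necessary? Must the two explorations be paid for separately?

We make two contributions. First, we prove two lower bounds with explicit constants, one for each exploration. They hold for all adaptive policies, with no computational assumption. Second, we show that both constants can be attained on every instance satisfying the assumptions of [1]. The true coefficient of $\log k$ is at most $\Delta^{-2}(1-\gamma)^{-1}/2$. The $\log m$ is needed at $n=km$ if the guarantee has no tolerance, and disappears if it has any fixed tolerance. Finally, under an explicit condition, the same bad recommendations pay for both explorations.

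**Outline.** Section 2 states the model and the minimax problem. Section 3 gives the policy and the main theorem, which is proved in Section 4. Section 5 discusses earlier work. The longer proofs are in the appendix.

## 2 The Model and a Minimax Problem

An *instance* $x$ consists of vectors $x_1,\dots,x_k\in[-1,1]^m$. Each user $u\in[n]$ has an independent uniform type $\tau_u\in[k]$. Given the types, the ratings $Y_{ui}\in\{\pm1\}$ are independent with means $x_{\tau_ui}$, and we regard them as drawn in advance. In each time step a policy recommends to every user an item she has not consumed, and then sees these $n$ ratings. Item $i$ is *likable* for type $a$ if $x_{ai}>0$.

Write $\beta=2\Delta$, $g=\sqrt\gamma$ and $N=n/k$. We use the normalized inner product $\langle y,z\rangle=\frac1m\sum_iy_iz_i$ and its norm. All instances satisfy the two assumptions of [1]:

- **A1.** $|x_{ai}|\ge\beta$ for all $a$ and $i$.
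- **A2.** $\langle x_a,x_b\rangle\le g^2\beta^2$ for all $a\ne b$.

Let $d_a$ be the fraction of items that are unlikable for type $a$, and let $\mu=1-\max_ad_a$. The *regret* $R(T)$ is the expected number of unlikable recommendations per user up to time $T$. The guarantee in [1] has the form
$$1-\frac{R(T)}T\ \ge\ \Big(1-\frac{T_{\rm learn}}T\Big)(1-\delta)\qquad\text{for all }T_{\rm learn}\le T\le\mu m. \tag{1}$$
Let $T^*_{\rm learn}(\delta)$ be the least $T_{\rm learn}$ for which one randomized policy satisfies (1) on all instances. For $\delta=0$ this is the minimax regret
$$R^*=\inf_{\text{policies}}\ \sup_x\ R(\mu m).$$

Policies may know $n,m,k,\Delta,\gamma$. We fix $\Delta\in(0,\frac12)$, $\gamma\in(0,1)$ and $c>0$, and let $n\to\infty$ with
$$k\ge n^c,\qquad N\ge n^c,\qquad n^c\le m\le n^{1/c}.$$
Implied constants depend only on $\Delta,\gamma,c$. Logarithms are natural, and we ignore rounding.

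## 3 A Policy and the Optimal Learning Time

Let $\phi(z)=\log2-h(\frac{1+z}2)=\sum_{j\ge1}\frac{z^{2j}}{2j(2j-1)}$, and define
$$C=\phi(\beta)-\phi(g\beta),\qquad \lambda=\log\frac{1+\beta}{1-\beta},\qquad D=\beta\lambda,\qquad \rho=\frac{1+g}{2C},\qquad \bar d=\frac{1+g\beta}{1+\beta}.$$
Here $D$ is the Kullback–Leibler divergence between ratings with means $-\beta$ and $\beta$. The two prices are
$$T_{\rm user}=\rho\log k,\qquad\qquad T_{\rm item}=\frac{\bar d}{D}\cdot\frac mN\log N .$$

**Policy.** We describe a policy for a given prior on instances, and remove the prior in Section 4. Put
$$\ell=\log n,\quad \eta=\frac1{\log\ell},\quad \kappa=(1-\gamma)\beta^2,\quad \theta=\beta^2-\frac\kappa2,\quad t^*=\frac{m\log N}{ND}.$$
The policy has a parameter $t_0\in\{0,t^*\}$, and $t_0=t^*$ is allowed only when $\eta N\le m\le N/\eta$.

To *ask* a user about an item is to recommend it, or to look up her rating if she has consumed it. A *random item* of a set is uniform among its unconsumed members, or among all unconsumed items if there are none. The *similarity* of two users on a list of items is the average product of their ratings.

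**Phase 1 (estimate users).** Recommend independent random items for $t_0$ steps. Then, in each of $\ell/\eta$ steps, let $\hat x_u$ be the posterior mean of $x_{\tau_u}$ given all earlier ratings, and let $U=\{i:|\hat x_{ui}|\le g\beta+\eta\}$.

- With probability $\eta^2$, give $u$ a random item.
- Otherwise give her a random item of $U$ if $|U|\ge\eta^2m$, and a random item of $\{i:\hat x_{ui}>0\}$ if not.

At the end, freeze the estimates $\hat x_u$.

**Phase 2 (label users).** Draw a *joint list* of $M=M_0\ell$ independent uniform items, where $M_0$ is a large constant.

- The first $n/\ell$ users are *pilots*. Ask them about the whole list and cluster them by similarity at least $\theta$. A pilot's label is her cluster.
- Every other user $u$ *guesses* the cluster whose average estimate is closest to $\hat x_u$.
- Ask her about $\eta\ell$ independent uniform positions of the list. If her similarity there to the first pilot of the guessed cluster is at least $\theta$, the guess becomes her label.
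- Otherwise *identify* her: ask her about the whole list and label her by similarity to the pilots.

Waiting users get random items of $\{i:\hat x_{ui}>0\}$. If $m>N/\eta$, skip Phase 1 and identify everyone.

**Phase 3 (test items and exploit).** Let $B=\min\{m,N/\ell^4\}$. Split the items at random into batches with sizes between $B$ and $2B$. In each cluster, assign to each position in a batch its own $\ell^2$ pilots, in order of index.

Let $\hat S_{ai}$ be the sum of the ratings of item $i$ given in the first $t_0$ steps by non-pilots labeled $a$. Call $(a,i)$ *crowded* if more than $\ell^2$ non-pilots with guess $a$ rated $i$ in those steps.

- To *test* $(a,i)$, start from $\hat S_{ai}$, or from $0$ if the pair is crowded. Ask its pilots about $i$, one per step, and add their ratings. Reject as soon as the total is at most $-\lambda^{-1}\log N-\sqrt\ell$. Accept if this never happens.
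- Test the batches in turn, each in $\ell^2$ steps. For the first batch, collect all the ratings in a single step.
- A user who is not rating for a test is *served* an unconsumed item of a finished batch that was accepted for her label. If there is none, she is *idle* and gets any item.
- For each non-pilot and each cluster $b$, sum her ratings of served items that were rejected for $b$. If one of these sums reaches $-\ell^2$, identify her and stop monitoring her.

If an instruction cannot be carried out, the policy continues arbitrarily.

**Performance guarantee.** One part of the theorem uses the condition
$$(1-\gamma)\big(1+2\rho\beta\operatorname{artanh}(g\beta)\big)\ \ge\ 4g. \tag{2}$$
It holds whenever $\gamma\le1/9$, and whenever $\Delta\le(1-\sqrt\gamma)/4$ (Appendix A.5).

**Theorem 1.**

*(a) For all $\Delta$ and $\gamma$,*
$$(1-o(1))\max\{T_{\rm user},T_{\rm item}\}\ \le\ R^*\ \le\ (1+o(1))(T_{\rm user}+T_{\rm item}).$$
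*Thus $R^*\sim T_{\rm user}$ if $n/(km)\to\infty$, and $R^*\sim T_{\rm item}$ if $n/(km)\to0$.*

*(b) If (2) holds, then $R^*=(1+o(1))\max\{T_{\rm user},T_{\rm item}\}$.*

*(c) For all $\Delta$ and $\gamma$, if $n\ge km$ and $\delta\in(0,\frac12]$ is fixed, then*
$$T^*_{\rm learn}(\delta)=\big(1+O(\sqrt\delta)+o(1)\big)\,T_{\rm user}.$$

Part (c) says how far the guarantee of [1] can be improved on its own terms. Three examples illustrate the constants.

**Example 1.** We have $C\ge2\Delta^2(1-\gamma)$ and $D\ge8\Delta^2$. Hence
$$T_{\rm user}\le\frac{\log k}{4\Delta^2(1-\sqrt\gamma)},\qquad T_{\rm item}\le\frac{m\log N}{8\Delta^2N},$$
and both bounds are asymptotically exact as $\Delta\to0$.

**Example 2.** Let $\Delta=1/4$, $\gamma=1/9$ and $n=km$. The factor $\Delta^{-4}(1-\gamma)^{-2}$ that multiplies $\log(km)$ in [1] equals $324$. The minimax regret is about $\max\{5.7\log k,\ 1.4\log m\}$.

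**Example 3.** Let the entries be independent, equal to $\beta$ with probability about $(1-g)/2$ and to $-\beta$ otherwise. This is Example 3 of [1], given there to illustrate A2. It is our hard instance for $T_{\rm user}$, so it is asymptotically a worst case of the whole model when $n\gg km$.

## 4 Proof of Theorem 1

The lower bound has two parts, one for each exploration.

**Lemma 1.** *There is an instance with $\mu=\Omega(1)$ on which every policy, even one that knows the instance, satisfies for all $1\le T\le\ell^2$*
$$R(T)\ge(1-o(1))\,\frac{1+g}2\cdot\frac{\log k}{C+(\log k)/T}.$$

**Lemma 2.** *If $N\le m\ell$, then $R^*\ge(1-o(1))T_{\rm item}$. This holds even for policies that know $\mu$ and every user's type.*

The upper bound rests on comparing the regret of one recommendation with the information it gives about the user's type. Let $\Lambda=(1+2\rho\beta\operatorname{artanh}(g\beta))/(4g)$, so that (2) reads $\Lambda(1-\gamma)\ge1$.

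**Lemma 3.** *Let $X$ be a random variable with $\beta\le|X|\le1$. Put $z=\mathbb EX$ and $d=\mathbb P(X<0)$. Let $I=\mathbb E\phi(X)-\phi(z)$, which is the mutual information between $X$ and a rating with mean $X$.*

*(i) If $|z|\le g\beta+2\eta$, then $d\le\rho I+O(\eta)$ and $I\ge C-O(\eta)$.*

*(ii) If (2) holds, then $d\le\rho I+\Lambda(z^2/\beta^2-\gamma)$.*

*Proof.* For $\beta\le|s|\le1$,
$$\mathbf 1\{s<0\}\le\frac12-\frac s{2\beta}+\rho\big(\phi(s)-\phi(\beta)\big).$$
This is clear for $s\le-\beta$. For $s\ge\beta$, convexity gives $\phi(s)-\phi(\beta)\ge\phi(\beta)(s-\beta)/\beta$, and $\rho\phi(\beta)\ge\frac12$. Taking expectations and putting $y=|z|/\beta$ gives
$$d\le\rho I+F(y),\qquad F(y)=\frac{1+y}2-\rho\big(\phi(\beta)-\phi(\beta y)\big).$$
The function $F$ is increasing and smooth near $g$, with $F(g)=0$. Also $I\ge\phi(\beta)-\phi(z)$. This proves (i).

For (ii), let $\psi(v)=\phi(\beta\sqrt v)$, so that $\Lambda=\frac1{4g}+\rho\psi'(\gamma)$. Then
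$$F(y)-\Lambda(y^2-\gamma)=(y-g)^2\Big[\rho(y+g)^2Q(y^2)-\frac1{4g}\Big],$$
where $Q(v)=\big(\psi(v)-\psi(\gamma)-\psi'(\gamma)(v-\gamma)\big)/(v-\gamma)^2$. The power series of $\psi$ has nonnegative coefficients, so $Q$ is nonnegative and nondecreasing. The bracket therefore increases with $y$. At $y=1$ the left side is $1-\Lambda(1-\gamma)\le0$, which proves (ii) for $y\le1$. For $y>1$, use $d\le1\le\Lambda(y^2-\gamma)$. ∎

Assumption A2 supplies items to which (i) applies for as long as the user's type is uncertain. Removing $\log k$ nats of uncertainty then costs $\rho\log k$. The next lemma shows that this remains true when the instance is unknown. In it and in Lemma 5, regret is averaged over a finitely supported prior, and the bounds are uniform in the prior.

**Lemma 4.** *Let $m\le N/\eta$. Phase 1 ends with $\mathbb E\|\hat x_u-x_{\tau_u}\|^2=O(\eta)$ for every $u$. If $t_0=0$, its regret is at most $T_{\rm user}+o(\ell)$. If $t_0=t^*$ and (2) holds, its regret is at most $\max\{T_{\rm user},T_{\rm item}\}+o(\ell)$.*

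**Lemma 5.** *Up to time $\mu m$, Phases 2 and 3 have regret $R_{\rm test}+o(T_{\rm user}+T_{\rm item})$, where $R_{\rm test}$ is the regret of the pilots' ratings for tests. If $t_0=0$, then $R_{\rm test}\le(1+o(1))T_{\rm item}$. If $t_0=t^*$, then $R_{\rm test}=o(T_{\rm item})$.*

Lemmas 1, 2, 4 and 5 are proved in the appendix. We now combine them, noting that $T_{\rm user}=\Theta(\ell)$.

*Lower bounds.* Lemma 1 with $T=\ell^2$ gives $R^*\ge(1-o(1))T_{\rm user}$. Lemma 2 gives the other term unless $N>m\ell$, in which case $T_{\rm item}=O(1)$. For (c), observe that (1) is equivalent to
$$R(T)\le(1-\delta)T_{\rm learn}+\delta T\qquad\text{for all }T\le\mu m, \tag{3}$$
and apply Lemma 1 with $T=\delta^{-1/2}\log k$.

*Upper bounds.* There are finitely many deterministic policies, and regret is bounded. By the minimax theorem, it suffices to give a good policy for each finitely supported prior.

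For (a), take $t_0=0$ and add Lemmas 4 and 5. For (b), take $t_0=t^*$ when $\eta N\le m\le N/\eta$. Outside this range one price is negligible compared with the other, so (a) applies.

For (c), let nature choose an instance together with a time $T\le\mu m$, with payoff $R(T)-T/\ell$. Take $t_0=0$. Pilots are a fraction $1/\ell$ of the users, so tests contribute at most $T/\ell$ to $R(T)$. Since $T_{\rm item}=O(\ell)$ here, all other regret has expectation at most $(1+o(1))T_{\rm user}$. The minimax theorem gives one policy with $R(T)\le(1+o(1))T_{\rm user}+T/\ell$ for all instances and all $T\le\mu m$. So (3) holds with $T_{\rm learn}=(1+o(1))T_{\rm user}/(1-\delta)$. ∎

## 5 Discussion and Related Work

Theorem 1 puts an exact price on each of the two explorations introduced in [1]. It also shows that little joint exploration is needed. When $n\ge km$, all but a vanishing fraction of users are asked about only $o(\log n)$ items of the joint list.

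The closest earlier lower bound is that of Bresler and Karzand [2]. For noiseless, uniformly random types and an infinite catalog, they show that the regret has order $\log k+kT/n$ after the cold start. The cold-start part of their lower bound is about $\frac12\log_2k$, which is the limit of $T_{\rm user}$ as $\Delta\to\frac12$ and $\gamma\to0$. Their upper bound matches up to a constant factor. Karzand and Bresler [3] go on to combine user and item structure.

Heckel and Ramchandran [4] remove the need for $n\ge km$ by exploring items in batches, a device we borrow. Their lower bound concerns the probability that a user responds. Huleihel, Pal and Shayevitz [5] allow preferences to change, and their learning time keeps the factor $\Delta^{-4}$. Ariu et al. [6] prove instance-dependent lower bounds for a fixed number of user and item clusters. Aditya, Dabeer and Dey [7] treat offline collaborative filtering as channel coding. To our knowledge, no earlier work determines the dependence on $\Delta$ and $\gamma$ under A1 and A2, or how the two costs combine.

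Several of our tools come from elsewhere. Lemma 2 uses the change of measure of Lai and Robbins [8]. Comparing regret with information follows Russo and Van Roy [9], and $1/\rho$ plays the role of Verdú's capacity per unit cost [10]. Fact (G1) below is the calculation behind the Johnson bound, and our martingale arguments resemble the pinning lemma [11]. The item test is Wald's [12]. Checking a guess before trusting it follows Yamamoto and Itoh [13].

The result has limits. When $n\asymp km$ and (2) fails, we determine $R^*$ only within a factor of two. Our policy knows $k$, is obtained through the minimax theorem, and is not claimed to run in polynomial time. Its $o(1)$ terms decay slowly. We do not know whether a simple algorithm attains the same constants.

## A Appendix

### A.1 Proof of Lemma 1

Draw the entries independently, equal to $\beta$ with probability $q=\frac{1-g}2+\frac1\ell$ and to $-\beta$ otherwise. Distinct types have expected inner product $\beta^2(g-2/\ell)^2$. By Hoeffding's inequality, A2 holds and $\mu\ge q/2$ with probability $1-o(1)$.

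Fix a user. Given the instance, the other users' rows of $Y$ are independent of her type and her row. We treat them as internal randomness of the policy.

For the analysis, run a genie beside the policy. Before each step, while some type has posterior probability at least $\ell^{-4}$, the genie says whether the first such type is hers. Posteriors take these answers into account. The process ends at the first "yes" or after $T$ ratings. Let $\sigma$ be the number of ratings it includes.

Consider a fixed sequence of fewer than $\ell^2$ items and ratings, after which the process continues. All answers were "no". So the posterior $w$ is determined by the sequence and the corresponding columns of the instance, and $\max_aw_a<\ell^{-4}$. The column of a new item $i$ is independent of $w$. Hoeffding's inequality gives
$$\mathbb P\Big(\Big|\sum_aw_a\mathbf 1\{x_{ai}>0\}-q\Big|>\ell^{-1/4}\Big)\le2e^{-2\ell^{7/2}}.$$
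There are $e^{O(\ell^3)}$ choices of a sequence and a new item. We may therefore fix an instance that satisfies A2, has $\mu\ge q/2$, and has no such deviation.

On this instance, whichever item the policy picks during the process is unlikable with conditional probability $\frac{1+g}2+o(1)$. Its rating lowers the posterior entropy by $C+o(1)$ in expectation.

An answer that is "yes" with probability $p\ge\ell^{-4}$ lowers the entropy by $h(p)\le p(1+4\log\ell)$ in expectation. The expected sum of these probabilities $p$ is at most one. The final entropy is zero after a "yes". Otherwise it is at most $\log k$ and $\sigma=T$, an event of probability at most $\mathbb E\sigma/T$. Hence
$$\log k\le(C+o(1))\,\mathbb E\sigma+1+4\log\ell+\frac{\mathbb E\sigma}T\log k.$$
The lemma follows because $R(T)\ge(\frac{1+g}2-o(1))\,\mathbb E\sigma$, with $\mathbb E\sigma$ averaged over users. ∎

### A.2 Proof of Lemma 2

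Let $m_1=(1-\bar d+\ell^{-1/2})m$ and $J=m/\ell$. Choose independent uniform sets $V_1,\dots,V_k$ of $m_1$ items. Start with $x_{ai}=1$ on $V_a$ and $x_{ai}=-\beta$ elsewhere. The average entry of each vector is $-g\beta+(1+\beta)\ell^{-1/2}$. By Hoeffding's inequality for sampling without replacement, we can fix the sets so that distinct vectors have inner product at most $g^2\beta^2-\Omega(\ell^{-1/2})$.

Next, independently for each type, raise to $+\beta$ the entries in a uniform set $H_a$ disjoint from $V_a$. Take $|H_1|=J$. For $a\ge2$, take $|H_a|=J+1$ with probability $1/\ell$, and $|H_a|=J$ otherwise. Inner products change by $O(1/\ell)$, so A1 and A2 hold. The horizon $\mu m$ always equals $T=m_1+J$.

Fix $a\ge2$. Condition on the sets $H_b$ for $b\ne a$ and on the users' types. With probability $1-o(1)$, type $a$ has $N_a\ge N/2$ users, and we assume this. Let $R_0$ and $R_1$ be the expected total numbers of unlikable recommendations to these users, given $|H_a|=J$ and $|H_a|=J+1$ respectively. We claim that
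$$(1-1/\ell)R_0+R_1/\ell\ \ge\ (1-o(1))\,\bar d\,m\log N/D. \tag{4}$$
This is clear unless $R_0,R_1\le m\ell^3$, so assume both bounds.

Draw a uniform $J$-set $H$ outside $V_a$ and a uniform item $i$ outside $V_a\cup H$. There are $m_0=m-T=(\bar d-o(1))m$ choices of $i$. Let $P_0$ and $P_1$ be the joint laws of $H$, $i$ and the history up to time $T$, when $H_a=H$ and when $H_a=H\cup\{i\}$. Let $n_j$ count the type-$a$ users who consume item $j$. By the chain rule for divergence,
$$\mathrm{KL}(P_0\|P_1)=D\,\mathbb E_0n_i=DR_0/m_0.$$

Under $P_1$ there are $T+1$ likable items. The sum of $N_a-n_j$ over them equals $N_a$ plus the number of unlikable recommendations. Given $H_a$ and the history, $i$ is uniform in $H_a$. Therefore $\mathbb E_1[N_a-n_i]\le(N_a+R_1)/(J+1)$.

For the event $E=\{n_i\le N_a/2\}$, Markov's inequality and $N\le m\ell$ now give
$$P_0(E)\ge1-O(\ell^3/N),\qquad P_1(E)=O(\ell/m+\ell^4/N)=O(\ell^4/N).$$
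By data processing,
$$\mathrm{KL}(P_0\|P_1)\ge P_0(E)\log\frac1{P_1(E)}-\log2\ge(1-o(1))\log N.$$
This proves (4). Sum over $a\ge2$ and divide by $n$. ∎

### A.3 Proof of Lemma 4

We first record four consequences of A1 and A2. Let $w$ be a probability vector on types, with largest entry $w_{\max}$, and let $z=\sum_aw_ax_a$.

- **(G1)** $\|z\|^2\le g^2\beta^2+w_{\max}$. This follows by expanding the square.
- **(G2)** $\|x_a-z\|\ge\langle x_a,x_a-z\rangle\ge\kappa(1-w_a)$. In particular, distinct types are at distance at least $\kappa$.
- **(G3)** $\sum_aw_ad_a\le\bar d+\sqrt{w_{\max}}$. Indeed, $-\|z\|\le\langle z,\mathbf 1\rangle\le1-(1+\beta)\sum_aw_ad_a$.
- **(G4)** At most one type, called *exceptional*, has $1-d_a<\kappa/4$. Indeed, $g^2\beta^2\ge\langle x_a,x_b\rangle\ge\beta^2-2(2-d_a-d_b)$ for $a\ne b$.

Phase 1 lasts $t_1=t_0+\ell/\eta=O(\ell/\eta)$ steps and treats users symmetrically. For a given user of type $\tau$, let $\hat x^t$ be the policy's posterior mean before step $t$. Let $w^t$ be the posterior of $\tau$ given the same history *and the instance*, and put $z^t=\sum_aw_a^tx_a$. Given the instance, the likelihood factors over users, so $w^t$ depends only on her own ratings. Its entropy $\mathsf H(w^t)$ is a supermartingale. Set $\varepsilon=\eta^{10}$.

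**Step 1: not knowing the instance costs little.** We show that
$$\sum_{t\le t_1}\mathbb E\|\hat x^t-z^t\|^2=O(\eta^{-4}). \tag{5}$$
Let $\mathcal F$ be the full history of Phase 1. The types are independent of the instance, so $I(x;\mathcal F)\le I(x;\mathcal F\mid\tau_1,\dots,\tau_n)$.

Given the types, compare the law of $\mathcal F$ under $x$ with its law when all $km$ entries are independent and uniform on $[-1,1]$. Under the second law, a particular sequence of $r$ ratings of one entry, $s$ of them positive, has likelihood $1/((r+1)\binom rs)$. Under $x$ it has likelihood at most $1/\binom rs$. So the likelihood ratio is at most $\prod_{a,i}(1+r_{ai})$, where the counts $r_{ai}$ sum to $nt_1$. By concavity and $km\le n/\eta$,
$$I(x;\mathcal F)\le km\log\Big(1+\frac{nt_1}{km}\Big)\le\frac n\eta\log(1+\eta t_1)=O(n\eta^{-2}).$$

Now reveal each step's items and ratings one user at a time. Let $\check x_u^t$ be the posterior mean of $x_{\tau_u}$ just before $u$'s turn. Her rating of an unconsumed item $i$ has conditional mean $\check x^t_{ui}$, and has conditional mean $z^t_{ui}$ if the instance is also given. Each unconsumed item is chosen with probability at least $\eta^2/m$. The chain rule and Pinsker's inequality give
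$$I(x;\mathcal F)\ge\frac{\eta^2}2\sum_{u,t}\Big(\mathbb E\|\check x_u^t-z_u^t\|^2-\frac{4t_1}m\Big).$$
Finally, $\hat x_u^1,\check x_u^1,\hat x_u^2,\check x_u^2,\dots$ is a martingale of norm at most one. Hence $\sum_t\mathbb E\|\hat x_u^t-\check x_u^t\|^2\le1$. Averaging over users and using symmetry proves (5).

**Step 2: few posteriors are intermediate.** Call step $t$ *intermediate* if $\varepsilon\le w^t_{\max}\le1-\varepsilon$. A rating $Y$ of item $i$ changes $w_a$ by
$$\frac{w_a(x_{ai}-z_i)Y}{1+z_iY}.$$
This has mean zero and second moment at least $w_a^2(x_{ai}-z_i)^2$. So $\sum_aw_a^2$ is a submartingale bounded by one. By (G2), an intermediate step increases it in expectation by at least $\eta^2\varepsilon^2(\kappa^2\varepsilon^2-4t_1/m)$. The expected number of intermediate steps is therefore $\eta^{-O(1)}=o(\ell)$.

Call a step *irregular* if it is intermediate, or $\|\hat x^t-z^t\|^2>\varepsilon$, or the exceptional type has weight above $1-\varepsilon$. The last event has probability at most $2/k$. By (5), the expected number of irregular steps is $o(\ell)$. Every other step is either *diffuse*, with $w_{\max}<\varepsilon$, or *settled*, with $w_{\max}>1-\varepsilon$.

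**Step 3: the steps after $t_0$.** At a diffuse step, (G1) gives $\|\hat x\|\le g\beta+2\eta^5$. Markov's inequality then gives $|U|\ge\eta m/2$. At most $\eta^8m$ items have $|\hat x_i-z_i|>\eta$, and at most $t_1$ have been consumed. So the chosen item has $|z_i|\le g\beta+2\eta$ with probability $1-O(\eta^2)$.

Apply Lemma 3(i) to $X=x_{\tau i}$ with $\tau\sim w$. The expected drop in entropy is at least $C-O(\eta)$, and the regret is at most $\rho+O(\eta)$ times that drop. Thus there are $O(\ell)$ diffuse steps in expectation, and their total regret is at most $\rho\,\mathbb E\mathsf H(w^{t_0+1})+o(\ell)$.

At a settled step with leading type $a$, we have $\|\hat x-x_a\|^2=O(\varepsilon)$. By A1, $|U|=O(\varepsilon m)<\eta^2m$, and $\hat x$ and $x_a$ disagree in sign on $O(\varepsilon m)$ items. Since $a$ is not exceptional, the regret of the step is $O(\eta^2)$. Settled steps cost $O(\eta\ell)$ in total.

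The regret of Phase 1 is therefore at most
$$\mathbb E\big[d_\tau t_0+\rho\,\mathsf H(w^{t_0+1})\big]+o(\ell). \tag{6}$$
For $t_0=0$ this is $T_{\rm user}+o(\ell)$.

In expectation, all but $O(\ell)$ of the last $\ell/\eta$ steps are settled. So $\mathbb E\|\hat x^t-x_\tau\|^2$ averages $O(\eta)$ over these steps. The error of a posterior mean does not increase with time, which proves the claim about the final estimate.

**Step 4: the first $t_0=t^*$ steps.** Assume (2) and fix the instance. Write $\mathrm{kl}(s\|s')$ for the divergence between ratings with means $s$ and $s'$. Let $K_t(a)$ be the average of $\mathrm{kl}(x_{ai}\|z_i^t)$ over the unconsumed items $i$.

We claim that fewer than $\eta^{-5}$ types have $d_a>\rho K_t(a)+\eta^2$. Otherwise let $w'$ be uniform on these types, with mean vector $z'$. For each item,
$$\sum_aw'_a\mathrm{kl}(x_{ai}\|z^t_i)\ \ge\ \sum_aw'_a\mathrm{kl}(x_{ai}\|z'_i),$$
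and the right side is the information $I$ of Lemma 3 for $w'$. Average Lemma 3(ii) over the items. Consumed items contribute $O(t_0/m)$, so (G1) gives
$$\sum_aw'_ad_a\le\rho\sum_aw'_aK_t(a)+O(\eta^5),$$
a contradiction. Consequently, whenever $w^t_{\max}<\varepsilon$,
$$\sum_aw_a^t\big(d_a-\rho K_t(a)\big)_+\le\eta^2+\eta^5. \tag{7}$$
In the same way, (G3) shows that fewer than $\eta^{-5}$ types have $d_a>\bar d+\eta^2$.

Let $Z=-\log w_\tau^{t_0+1}$. Its conditional mean given the history is $\mathsf H(w^{t_0+1})$. We have
$$Z=\log k-\sum_{t\le t_0}L_t,\qquad L_t=\log\frac{1+x_{\tau i}Y}{1+z^t_iY},$$
where $i$ and $Y$ are the item and rating at step $t$. Given $\tau$ and the past, $L_t$ has mean $K_t(\tau)$. It is the difference of two log-probabilities of the observed sign, each under a correct conditional law. Since $p\log^2p$ is bounded, $\mathbb EL_t^2=O(1)$. Hence
$$\mathbb E\Big|\sum_{t\le t_0}\big(L_t-K_t(\tau)\big)\Big|=O(\sqrt{t_0})=o(\ell). \tag{8}$$

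Let $E$ be the event that $w^t_{\max}>1-\varepsilon$ for some $t\le t_0$. Optional stopping gives $\mathbb E[Z;E]\le\varepsilon\log k+\log2$. As $\eta^2t_0=o(\ell)$,
$$\mathbb E[d_\tau t_0+\rho Z;E]\le\bar d\,t_0\,\mathbb P(E)+o(\ell).$$
Outside $E$, every step up to $t_0$ is intermediate or satisfies (7). By Step 2 and (8),
$$\mathbb E[d_\tau t_0+\rho Z;E^c]\le\rho\log k\cdot\mathbb P(E^c)+o(\ell).$$
Since $\bar d\,t^*=T_{\rm item}$, (6) is at most $\max\{T_{\rm user},T_{\rm item}\}+o(\ell)$. ∎

### A.4 Proof of Lemma 5

Call an event *negligible* if it has probability $O(1/m)$. Such an event contributes $O(1)$ to the regret. A union of polynomially many events of probability $e^{-\omega(\ell)}$ is negligible.

**Step 1: labels.** Outside a negligible event, every type has at most $2N$ users and at least $N/(2\ell)$ pilots. This is enough pilots for Phase 3.

Apply Hoeffding's inequality first to the rows of $Y$ and then to the joint list. For large $M_0$, outside a negligible event, the similarity of any two distinct users $u,v$ on the list is within $\kappa/4$ of $\langle x_{\tau_u},x_{\tau_v}\rangle$. It is then at least $\theta+\kappa/4$ for equal types and at most $\theta-\kappa/4$ for different types. So the clusters are exactly the types, and identification is always correct.

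If $m>N/\eta$, all labels are correct and Phase 2 costs $O(\ell)=o(T_{\rm item})$. For the rest of this step, suppose $m\le N/\eta$.

Call a cluster *bad* if its average estimate is farther than $\kappa/8$ from its type's vector. By Lemma 4 and convexity, the expected fraction of bad clusters is $O(\eta)$. Call a type *spoiled* if its cluster is bad, or if its vector is at distance less than $\kappa/2$ from the average estimate of a bad cluster. By (G2), each bad cluster spoils at most two types. A user of unspoiled type with $\|\hat x_u-x_{\tau_u}\|\le\kappa/8$ guesses correctly. So the expected fraction of wrong guesses is $O(\eta)$.

Condition on everything except the sampled positions. The checks are then independent, and each errs with probability at most $\xi=e^{-\kappa^2\eta\ell/32}$. This is smaller than any power of $1/\ell$. A user is mislabeled only if her guess is wrong and her check errs, and her label then equals her guess.

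The costs of Phase 2, averaged over users, are as follows:

- The pilots cost $M/\ell$.
- The checks cost $\eta\ell$.
- Identifications cost $O(\eta+\xi)M$.
- Waiting costs $O(\sqrt\eta\,\ell)$. Indeed, with probability $1-O(\sqrt\eta)$ a user is not exceptional and has squared error at most $\sqrt\eta$. Each waiting step then costs her $O(\sqrt\eta)$.

The total is $o(\ell)$.

**Step 2: reusing the random exploration.** Define $S_{ai}$ like $\hat S_{ai}$, with true types in place of labels. If $t_0=0$, both vanish.

If $t_0=t^*$, the number of terms in $S_{ai}$ is binomial with mean $(1-o(1))\log N/D$. Outside a negligible event, it is at most $\ell^2$ for every pair. The fraction of crowded pairs is at most $nt_0/(km\ell^2)=O(1/\ell)$.

For an uncrowded pair, the difference $\hat S_{ai}-S_{ai}$ comes from mislabeled users who rated $i$ in the first $t_0$ steps and have type $a$ or guess $a$. There are at most $2\ell^2$ candidates, each mislabeled independently with probability at most $\xi$. The chance that $\sqrt\ell$ of them are mislabeled is at most $(2\ell^2\xi)^{\sqrt\ell}=e^{-\omega(\ell)}$. So outside a negligible event,
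$$|\hat S_{ai}-S_{ai}|\le\sqrt\ell\qquad\text{for all uncrowded pairs.} \tag{9}$$

Attach two *ideal walks* to each pair. The first adds the terms of $S_{ai}$ and then the ratings of the pair's pilots, with clusters taken to be the true types. The second adds only the pilots' ratings. Condition on the instance, the types, the batches and the items of the first $t_0$ steps. None of these depends on the ratings. So each walk has independent increments with mean $x_{ai}$, and walks of different pairs are independent. By (9), each test stays within $\sqrt\ell$ of one of its ideal walks.

**Step 3: the tests.** Consider first the unlikable pairs. By Hoeffding's inequality, outside a negligible event, every one of them is rejected after $O(\ell)$ pilot ratings. Crowded pairs therefore contribute $O(m/N)$ to $R_{\rm test}$. The first batch contributes at most $B\ell^2/N=O(\min\{\ell^2m/N,\ \ell^{-2}\})$, which is at most one; we charge that single step to the error term instead of $R_{\rm test}$.

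An uncrowded unlikable pair is rejected by the time its first ideal walk, continued from $S_{ai}$, is at most $-\lambda^{-1}\log N-2\sqrt\ell$. By Wald's identity, the expected number of pilot ratings this takes is at most
$$\frac{\mathbb E\big(S_{ai}+\lambda^{-1}\log N+2\sqrt\ell\big)_++1}\beta. \tag{10}$$

- If $t_0=0$, then (10) is $(1+o(1))\log N/D$. By (G3), there are at most $(\bar d+o(1))km$ unlikable pairs. So $R_{\rm test}\le(1+o(1))T_{\rm item}$.
- If $t_0=t^*$, then given the instance, $S_{ai}$ has mean at most $-(1-o(1))\lambda^{-1}\log N$ and variance $O(\ell)$. So (10) is $o(\ell)$, and $R_{\rm test}=o(T_{\rm item})$.

Now consider a likable pair. It is rejected only if one of its ideal walks reaches $-\lambda^{-1}\log N$. For such a walk $S$, the process $e^{-\lambda S}$ is a supermartingale. So this event has probability at most $2/N$, and these events are conditionally independent across pairs.

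Each type therefore loses at most $2m/N$ likable items in expectation. Outside a negligible event, it loses at most $\ell^2$ in each batch. Put
$$W=\ell^2m/B=O\big(\ell^6(1+m/N)\big).$$
Then each type loses at most $W$ likable items, and testing lasts at most $W$ steps.

**Step 4: exploitation.** A correctly labeled user is served only likable items. By the same supermartingale, her monitor triggers with probability at most $ke^{-\lambda\ell^2}$, which is negligible over all users.

Consider a mislabeled user of true type $b$. Her sum for $b$ includes every unlikable item she is served, and at most $W$ other items. Each of these unlikable items gets a fresh rating with conditional mean at most $-\beta$. By the Azuma–Hoeffding inequality, outside a negligible event, she is identified after at most $2(W+\ell^2)/\beta$ of them. Including the identification, this costs her $O(W)$.

It remains to count idle steps. By (G4), outside a negligible event, every batch has at least $\kappa B/8$ likable items for every non-exceptional type. So each batch yields more than $\ell^3$ accepted items for such a type. A batch takes at most $\ell^2$ steps, and the earlier phases take $O(\ell/\eta)$ steps. Hence a user with a non-exceptional label is never idle between the end of the first batch and the end of the last.

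After the last batch, a label that has lost $j$ likable items has at least $\mu m-j$ accepted items. It therefore causes at most $j$ idle steps up to time $\mu m$. So correctly labeled, non-exceptional users contribute $O(1+m/N)$ expected idle steps per user. Any other user is idle for $O(W)$ steps.

A user is mislabeled or exceptional with probability at most $\xi+1/k$. The regret of Phase 3 apart from $R_{\rm test}$ is thus
$$O\big(1+m/N+(\xi+1/k)W\big)=O(1+m/N)=o(T_{\rm user}+T_{\rm item}).\qquad∎$$

### A.5 Sufficient conditions for (2)

Since $\operatorname{artanh}s\ge s$, the left side of (2) is at least $(1-g^2)\big(1+g(1+g)\beta^2/C\big)$.

Suppose $g\le1/3$. Then $1-g^2\ge8g/3$ and $(1-g^2)(1+g)\ge1$. Also $C\le\phi(\beta)\le\beta^2\log2$. So the left side is at least $8g/3+g/\log2>4g$.

Suppose instead that $\beta\le(1-g)/2$. The series for $\phi$ and the bound $1-\gamma^j\le j(1-\gamma)$ give $C\le(1-\gamma)\beta^2/(2(1-\beta^2))$. So the left side minus $4g$ is at least
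$$(1-g)^2-2g(1+g)\beta^2\ \ge\ (1-g)^2-4\beta^2\ \ge\ 0.\qquad∎$$
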